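# Limits of Propensity Score Augmentation for Average Treatment Effects on the Treated: Smoothness Thresholds and a Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu & Tan (2018) estimate the average treatment effect on the treated (ATT) by adding fitted parametric outcome regressions to a logistic propensity score model. We determine how far robustness and efficiency extend when the added regressors are the true regression functions, known only to be Hölder smooth of order $s$ in $d$ covariates. We assume that the outcome is normal with known variance, Poisson, or binomial with $N$ trials, that the covariate density is bounded above and below, and that the regressors are not collinear. We find the exact local asymptotic minimax risk whenever $d/(2s)$ is not an integer greater than 1. If both regressions are added, the threshold for root-$n$ estimation is $s=d/4$. If only the control regression is added, the threshold is $d/(2N+2)$ for binomial outcomes and 0 for normal and Poisson outcomes. In the latter model, however, the semiparametric efficiency bound cannot be attained locally uniformly below $d/4$ when the added regressor has a nonzero coefficient. The minimax constant is then a staircase in $s$, which rises strictly at $d/4,d/6,d/8,\ldots$ for as long as it is finite. For normal and Poisson outcomes we also give a locally efficient, doubly robust estimator that, under an identification condition, remains root-$n$ consistent in this model without any smoothness.

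**Key words and phrases.** Average treatment effect on the treated; Double robustness; Higher-order orthogonality; Local asymptotic minimax risk; Propensity score; Semiparametric efficiency.

## 1 Introduction

Estimation of the ATT from observational data usually relies on a model for the propensity score (PS), $\pi(X)=P(T=1\mid X)$, or for the outcome regression (OR) functions, $m_t(X)=E(Y\mid T=t,X)$. A doubly robust estimator needs only one of the two models to be correct. Restrictions on the propensity score also change the efficiency bound for the ATT (Hahn 1998; Kono 2023). The choice of PS model therefore governs both robustness and efficiency.

The main device of Shu & Tan (2018) is to enlarge a logistic PS model by using parametric fits of $m_0$ and $m_1$ as extra regressors. When the original PS and OR models are correct, their estimators attain the efficiency bound of the enlarged model. They also report a simulation in which both working models are wrong, yet their likelihood estimator is nearly unbiased because the enlarged model is right.

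These findings suggest a stronger goal, which is to estimate the ATT efficiently throughout the model

$$
\pi(X)=\operatorname{expit}\{\gamma^{\mathrm T}f(X)+\delta_0m_0(X)+\delta_1m_1(X)\},\tag{1}
$$

where $m_0$ and $m_1$ are the true regression functions and need not follow any parametric model. Model (1) contains the usual PS model. With $\delta_1=0$ it describes treatment assigned according to prognosis. With $\delta_1=-\delta_0$ it describes selection on expected gains, in the spirit of Ahn & Manski (1993).

The natural benchmark is the model in which $\pi$ and $m_t$ are unrelated functions of smoothness $s$ on $[0,1]^d$. There, root-$n$ estimation of a counterfactual mean is impossible for $s<d/4$ (Robins et al. 2009), and efficient estimation is possible for $s>d/4$ (Liu et al. 2017). Apart from the boundary, the efficiency bound is attained whenever the root-$n$ rate is.

In this article we derive a lower bound for all estimators under (1), and construct estimators that attain it. We consider normal outcomes with known variance, Poisson outcomes, and binomial outcomes with $N$ trials, under the boundedness and non-collinearity conditions of Section 2. Three phenomena emerge.

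First, the two added regressors play different roles. If $m_1$ is included, root-$n$ estimation is impossible for $s<d/4$, even locally at a law satisfying the original PS model. If only $m_0$ is included, the threshold is $d/(2N+2)$ for binomial outcomes, and every $s>0$ suffices for normal and Poisson outcomes.

Second, the root-$n$ rate and the efficiency bound separate. Suppose that only $m_0$ is included and $\delta_0\ne0$. For $s$ above the threshold and in the interval $d/(2J+2)<s<d/(2J)$, the local asymptotic minimax risk is an explicit constant $V_J$. Here $V_1$ is the semiparametric bound, and $V_1<V_2<\cdots$. The ratio $V_2/V_1$ can be arbitrarily large.

Third, double robustness itself can be improved. For normal and Poisson outcomes, and under an identification condition, the PS model can be replaced by (1) with $\delta_1=0$ and an arbitrary bounded $m_0$. This costs no efficiency when the original working models are correct.

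The estimating functions that we use are orthogonal to higher order, an idea found in Waterman & Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Our main contribution is to prove that the smoothness dictates the order, and that no estimator can avoid the resulting variance. Section 5 gives further comparisons.

## 2 Setup

We observe independent copies $O_1,\ldots,O_n$ of $O=(Y,T,X)$, with $T\in\{0,1\}$. Write $m=(m_0,m_1)$, $\Delta=m_1-m_0$, $w=\pi/(1-\pi)$ and $q=E(T)$. The target is

$$
\tau=E\{\pi(X)\Delta(X)\}/q,
$$

which is the ATT under unconfoundedness for controls and overlap. A sample average is denoted by $\tilde E$.

The vector $f$ is known, bounded and measurable, and includes 1. We consider two versions of (1), in both of which $w=\exp(\theta^{\mathrm T}v)$.

- In the *full model*, $\theta=(\gamma,\delta_0,\delta_1)$ and $v=(f,m_0,m_1)$.
- In the *prognostic model*, $\delta_1$ is fixed at 0, $\theta=(\gamma,\delta_0)$ and $v=(f,m_0)$.

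For either version, fix $s>0$ and $C_0>1$, and let $\mathcal P$ be the class of laws that also satisfy the following assumptions.

**(A1)** Given $(T=t,X)$, the law of $Y$ is $Q_{m_t(X)}$. The family $Q_\mu$ is known, and is normal with mean $\mu$ and variance 1, Poisson with mean $\mu$, or the law of $\mathrm{Binomial}(N,\mu)/N$. We put $N=\infty$ in the first two cases.

**(A2)** $X$ has a density $p_X$ on $[0,1]^d$, with $C_0^{-1}\le p_X\le C_0$.

**(A3)** $m_0$ and $m_1$ have Hölder norms of order $s$ at most $C_0$. They take values in a fixed compact interval $I$ in the interior of the set of possible means.

**(A4)** $\theta$ lies in the cube $\Theta=\{\|\theta\|_\infty\le C_0\}$, and the smallest eigenvalue of $E(vv^{\mathrm T})$ is at least $C_0^{-1}$.

For binary outcomes, (A1) is no restriction. The eigenvalue condition corresponds to the nonsingularity required in Condition (C3) of Shu & Tan (2018). No smoothness is assumed for $p_X$ or $f$.

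A law $P$ is *interior* if (A2)–(A4) hold with a constant smaller than $C_0$ and with a compact subinterval of the interior of $I$. Let $\mathcal P(P,\eta)$ contain the laws in $\mathcal P$ whose $(p_X,m,\theta)$ is within $\eta$ of that of $P$ in the supremum norm. Define

$$
\underline R(P)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P'\in\mathcal P(P,\eta)}nE_{P'}\{\hat\tau-\tau(P')\}^2,
$$

where the infimum is over all estimators. Define $\overline R(P)$ in the same way with $\limsup$. When the two agree, their value $R(P)$ is the *local asymptotic minimax risk*.

We use a classical property of the three families (Morris 1982). For each integer $0\le j\le N$ there is a polynomial $H_j(y;\mu)$ in $(y,\mu)$, of degree $j$ in $y$, such that

$$
\int H_j(y;\mu)\,dQ_{\mu'}(y)=(\mu'-\mu)^j.\tag{2}
$$

These are multiples of the Hermite, Charlier and Krawtchouk polynomials, and are orthogonal under $Q_\mu$. Their squared norms are respectively $j!$, $j!\mu^j$ and $\{\mu(1-\mu)\}^j/\binom Nj$. Let $\kappa_j(X)$ be the squared norm at $\mu=m_0(X)$, divided by $(j!)^2$. Let $\sigma_1^2(X)=\operatorname{var}(Y\mid T=1,X)$.

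## 3 Semiparametric theory and lower bounds

Let $\pi(x,\mu,\theta)$ and $w(x,\mu,\theta)$ denote the propensity score and its odds when $m(x)$ is replaced by $\mu=(\mu_0,\mu_1)$. Let $p(t,y\mid x,\mu,\theta)$ be the corresponding conditional density of $(T,Y)$. With $\tau$ and $q$ held at their true values, put

$$
u(x,\mu,\theta)=\pi(x,\mu,\theta)(\mu_1-\mu_0-\tau)/q.
$$

For a multi-index $\alpha=(\alpha_0,\alpha_1)$, put $S_\alpha=\partial_\mu^\alpha p/p$. Also put $S_\theta=\partial_\theta p/p=(T-\pi)v$. Functions written without arguments are evaluated at the truth.

For an integer $J\ge1$, we call $\varphi\in L^2(P)$ a *gradient of order $J$* if

$$
E(\varphi S_\alpha\mid X)=\partial_\mu^\alpha u\quad(0\le|\alpha|\le J),\qquad E(\varphi S_\theta)=E(\partial_\theta u).\tag{3}
$$

Let $V_J$ be the infimum of $E(\varphi^2)$ over these gradients, with $V_J=\infty$ if there are none. Gradients of order 1 are the usual influence functions, so $V_1$ is the semiparametric efficiency bound.

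Call $J$ *feasible* if $J\le N$ in the prognostic model, or if $J=1$ in the full model. For feasible $J$, define an effect function and a balance function by

$$
\begin{aligned}
g^E(O;\mu,\theta)&=T(Y-\mu_0)-(1-T)\,w(X,\mu,\theta)\sum_{j=1}^J\frac{\delta_0^{j-1}}{(j-1)!}H_j(Y;\mu_0),\\
g^B(O;\mu,\theta)&=T\{1-\delta_1(Y-\mu_1)\}-(1-T)\,w(X,\mu,\theta)\sum_{j=0}^J\frac{\delta_0^{j}}{j!}H_j(Y;\mu_0).
\end{aligned}
$$

**Proposition 1.** *For $P\in\mathcal P$, the following results hold.*

*(i) If $J$ is feasible, then*

$$
V_J=\min_r\ \frac1{q^2}E\Big[\pi\Big\{\sigma_1^2(1-\delta_1r)^2+(\Delta-\tau+r)^2+wr^2+w\sum_{j=1}^J\kappa_j\delta_0^{2j-2}(j+\delta_0r)^2\Big\}\Big],\tag{4}
$$

*where the minimum is over square-integrable $r(X)$ with $E(\pi rv)=0$. The optimal gradient is $\varphi_J=(g^E-T\tau+r_Jg^B)/q$, where*

$$
r_J=\frac{\pi v^{\mathrm T}\lambda-\Sigma_{EB}}{\Sigma_{BB}},\qquad
\lambda=\Big\{E\Big(\frac{\pi^2vv^{\mathrm T}}{\Sigma_{BB}}\Big)\Big\}^{-1}E\Big(\frac{\pi v\Sigma_{EB}}{\Sigma_{BB}}\Big),\tag{5}
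$$

*with $\Sigma_{BB}=E\{(g^B)^2\mid X\}$ and $\Sigma_{EB}=E\{(g^E-T\tau)g^B\mid X\}$.*

*(ii) In the prognostic model, for $2\le J\le N$,*

$$
V_J-V_{J-1}\ \ge\ \frac{J^2\delta_0^{2J-2}}{E\{(1-\pi)/\kappa_J\}}.
$$

*(iii) $V_J=\infty$ if $\delta_1\ne0$ and $J\ge2$. Also $V_J=\infty$ if $\delta_1=0$, $\delta_0\ne0$ and $J>N$.*

Taking $J=1$ and $r=0$ in (4) gives the nonparametric bound $V_{\rm NP}$ of Hahn (1998). At $\delta_0=\delta_1=0$ in the full model, the constraint forces $E\{\pi(\Delta-\tau)r\}=0$, so $r=0$ is optimal and $V_1=V_{\rm NP}$. This is the coincidence of bounds noted by Shu & Tan (2018). The terms with $j\ge2$ vanish at $\delta_0=0$, so they do not appear in an analysis at the original PS model.

The next result shows that the higher-order constraints in (3) bind every estimator.

**Proposition 2.** *Let $P$ be interior, in either model. If $J=1$ or $J<d/(2s)$, then $\underline R(P)\ge V_J$. This includes the case $V_J=\infty$.*

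The idea of the proof is as follows. Divide the covariate space into cubes so small that most observations are alone in their cube. Assumption (A3) lets $m$ vary independently from cube to cube by almost $n^{-s/d}$. Changing the $\alpha$th moment of this variation moves the law of an observation in the direction $S_\alpha$, and moves the target by $\partial_\mu^\alpha u$. The available change is almost $n^{-|\alpha|s/d}$, which exceeds $n^{-1/2}$ when $|\alpha|<d/(2s)$. Each such moment then acts as an additional nuisance function, although every law in the construction satisfies (1) and (A1) exactly.

## 4 Improved estimation

### 4.1 Minimax estimators

Let $J$ be feasible and suppose that $s>d/(2J+2)$. Choose $\beta\in(0,1/3)$ and an integer $L$ such that

$$
(1-3\beta)s/d>\max\{\beta,\ 1/(2J+2)\},\qquad L\ge1/(2\beta).\tag{6}
$$

Set aside two auxiliary subsamples, each of size $\lceil n/\log n\rceil$. In this subsection, $\tilde E$ averages over the remaining main sample. The tuning constants below depend only on $\mathcal P$ and $J$.

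*Step 1: regression fits.* Partition $[0,1]^d$ into $K\asymp n^{1-3\beta}$ congruent cubes. For each cube and treatment group, take the first $L+1$ batches of $M=\lceil n^{2\beta}\rceil$ observations from the first auxiliary subsample. If there are too few, return 0 for all estimates.

In each batch, fit a polynomial of degree $\lceil s\rceil-1$ by least squares. Replace the fit by a fixed point of $I$ if the averaged Gram matrix, in coordinates rescaled to the unit cube, has an eigenvalue below a sufficiently small constant. Truncate the fit to a compact interval of possible means that contains $I$ in its interior. This gives $L+1$ estimates $\hat m^{(0)},\ldots,\hat m^{(L)}$ of the pair $m$.

*Step 2: removal of the bias caused by noise in the fits.* For a smooth function $g$ of $\mu$, define

$$
\mathcal Dg=\sum_{\ell=0}^L\frac1{\ell!}\nabla_\mu^\ell g(\hat m^{(0)})\big[\hat m^{(1)}-\hat m^{(0)},\ldots,\hat m^{(\ell)}-\hat m^{(0)}\big].
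$$

Here the $\ell$th derivative acts as an $\ell$-linear form, and the fits are evaluated at the covariate value at which $g$ is used.

*Step 3: estimation of $\theta$.* Let $c(X)$ consist of $f(X)$ and the indicators of a sufficiently fine partition into cubes, which does not depend on $n$. Let $\hat\theta$ minimize $|\tilde E\{c\,\mathcal Dg^B(\theta)\}|$ over $\Theta$.

*Step 4: estimation of $\tau$.* Define

$$
\hat\tau_J=\tilde E\{\mathcal Dg^E(\hat\theta)+\hat r(X)\,\mathcal Dg^B(\hat\theta)\}\big/\tilde E(T).
$$

Set it to 0 if $\tilde E(T)=0$, and truncate it to a fixed bounded interval that contains $I-I$ in its interior.

To obtain $\hat r$, run the same procedure with $\hat r=0$ on the second auxiliary subsample. Substitute its estimates of $(\theta,\tau)$ and its fit $\hat m^{(0)}$ into (5), and replace the two expectations in $\lambda$ by averages over the main part of that subsample. Use $\lambda=0$ if the matrix is singular. Truncate the result at a constant that bounds $|r_J|$ on $\mathcal P$.

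**Proposition 3.** *If $J$ is feasible and $s>d/(2J+2)$, then*

$$
\sup_{P\in\mathcal P}E_P\Big\{n^{1/2}(\hat\tau_J-\tau)-n^{-1/2}\sum_{i=1}^n\varphi_J(O_i)\Big\}^2\to0.
$$

*In particular, $\hat\tau_J$ is asymptotically normal, and $nE_P(\hat\tau_J-\tau)^2\to V_J$ uniformly on $\mathcal P$.*

Propositions 1–3 together give the main result.

**Corollary 1.** *Let $P$ be interior. Suppose that $d/(2s)\notin\{2,3,\ldots\}$, and put $J=\max\{1,\lfloor d/(2s)\rfloor\}$.*

*(i) In the full model, $R(P)=V_1$ if $s>d/4$, and $R(P)=\infty$ if $s<d/4$.*

*(ii) In the prognostic model, $R(P)=V_J<\infty$ if $s>d/(2N+2)$, and $R(P)=\infty$ if $s<d/(2N+2)$. The threshold is 0 for normal and Poisson outcomes.*

*(iii) In the prognostic model with $\delta_0\ne0$, the finite constants $V_J$ are strictly increasing in $J$. Hence $R(P)>V_1$ whenever $s<d/4$.*

At an excluded value $s=d/(2J)$ with $J\ge2$ feasible, the propositions give only $V_{J-1}\le\underline R(P)\le\overline R(P)\le V_J$.

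**Size of the steps.** Consider the prognostic model with normal outcomes, uniform $X$, $f=1$, $\gamma=0$ and $m_0=m_1=a(2X_1-1)$, where $a>0$. Choose $C_0$ and $I$ so that this law is interior. Here $q=1/2$.

Taking $r=0$ bounds (4) from above. A lower bound follows from $E\{\pi w(j+\delta_0r)^2\}\ge j^2q^2/(1-q)$, which holds by Cauchy–Schwarz and $E(\pi r)=0$. As $a\to0$ the two bounds meet, and

$$
V_{\rm NP}\to4,\qquad V_J\to2+2\sum_{j=1}^J\frac{j\,\delta_0^{2j-2}}{(j-1)!}.
$$

Thus $V_2/V_1\to1+\delta_0^2$, which can be arbitrarily large. For $\delta_0=1$ the limits are as follows.

| $s/d$ | $>1/4$ | $(1/6,1/4)$ | $(1/8,1/6)$ | $(1/10,1/8)$ | $\to0$ |
|---|---|---|---|---|---|
| Minimax constant | $4$ | $8$ | $11$ | $37/3$ | $2+4e\approx12.87$ |

In this example the finite minimax risk below $d/4$ exceeds even the nonparametric efficiency bound.

### 4.2 Doubly robust estimators

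For normal and Poisson outcomes, the series in $g^B$ can be summed to infinity, and its dependence on $\mu_0$ then disappears. Put

$$
A(y;\delta)=\exp(\delta y-\delta^2/2)\quad\text{(normal)},\qquad A(y;\delta)=(1+\delta)^y\quad\text{(Poisson)},
$$

and $\dot A=\partial A/\partial\delta$. Then $E\{A(Y;\delta)\mid T=0,X\}=\exp\{\delta m_0(X)\}$. In effect, each control outcome serves as an error-prone measurement of its own regression function.

Let $\hat m_0(X)=m_0(X;\hat\vartheta)$ be fitted from a parametric working OR model, with $\hat\vartheta-\vartheta^*=O_p(n^{-1/2})$ and $m_0^*=m_0(\cdot\,;\vartheta^*)$. Assume that $m_0(x;\vartheta)$ and its derivative in $\vartheta$ are bounded, uniformly in $x$, near $\vartheta^*$. Let $\hat\theta=(\hat\gamma,\hat\delta_0)$ minimize over $\Theta$ the norm of

$$
\tilde E\big[\{T-(1-T)e^{\gamma^{\mathrm T}f}A(Y;\delta_0)\}\,(f^{\mathrm T},\hat m_0)^{\mathrm T}\big],
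$$

and define

$$
\hat\tau_{\rm DR}=\tilde E\big[T(Y-\hat m_0)-(1-T)e^{\hat\gamma^{\mathrm T}f}\{\dot A(Y;\hat\delta_0)-\hat m_0A(Y;\hat\delta_0)\}\big]\big/\tilde E(T).
$$

Write $D_\theta=\pi-(1-\pi)\exp(\theta^{\mathrm T}v)$, where $\pi$ is the true propensity score.

**Proposition 4.** *Suppose that (A1) holds with normal or Poisson outcomes, that $m_0$ and $m_1$ are bounded, and that $q>0$. Let $v=(f,m_0)$. Assumptions (A2) and (A3) are not required.*

*(i) If $m_0^*=m_0$, then $\hat\tau_{\rm DR}-\tau=O_p(n^{-1/2})$, whether or not (1) holds.*

*(ii) The same rate holds for a misspecified OR model if the prognostic model holds with $\theta^*\in\Theta$ and, for some $c_1>0$,*

$$
\big|E\{D_\theta\,(f^{\mathrm T},m_0^*)^{\mathrm T}\}\big|\ge c_1|\theta-\theta^*|\qquad(\theta\in\Theta).\tag{7}
$$

*(iii) Suppose that $m_0^*=m_0$, that the original PS model holds with $\theta^*=(\gamma^*,0)\in\Theta$, and that $E(vv^{\mathrm T})$ is nonsingular. Then $\hat\tau_{\rm DR}$ is asymptotically linear with variance $V_{\rm NP}$.*

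Part (ii) covers laws at which the estimators of Shu & Tan (2018) are inconsistent. Let $X_1\in\{0,1\}$ and $X_2\in\{0,1/2\}$ be independent and uniform. Take normal outcomes, $m_0=m_1=X_1+X_2$ and $\pi=\operatorname{expit}(m_0)$, so that $\tau=0$. Use $f=1$ and working OR models that are linear in $X_1$ alone.

Their regression and likelihood estimators then reduce to stratification on $X_1$. These have a positive limit, because $X_2$ is larger on average among the treated in each stratum.

Condition (7) nevertheless holds. The functions $(1,m_0^*)$ span the indicators of the two strata. The gradient in $\theta$ of $\log E\{(1-\pi)e^{\theta^{\mathrm T}v}\mid X_1=x\}$ has the form $(1,b_x)$, with $b_0\le1/2$ and $b_1\ge1$ for every $\theta$. The map from $\theta$ to the two stratum moments therefore has a Lipschitz inverse on $\Theta$.

## 5 Comparisons

**Orthogonal estimating functions.** Projection on higher derivatives of a likelihood is used by Waterman & Lindsay (1996) and Bonhomme et al. (2024) for incidental parameters. Escanciano & Terschuur (2026) study the statistical cost of second-order orthogonality. Mackey et al. (2018) show that orthogonality of order $J$ tolerates nuisance errors of size $o(n^{-1/(2J+2)})$.

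With the optimal regression rate $n^{-s/(2s+d)}$, that condition requires $s>d/(2J)$. Proposition 3 weakens the requirement to $s>d/(2J+2)$. The difference matters: for $J\ge2$, Corollary 1 shows that order $J$ is no longer needed once $s>d/(2J)$. Step 1 uses undersmoothing and independent fits, as in Newey & Robins (2018). Step 2 is a sample-split Taylor correction of the kind studied by Koltchinskii & Li (2023).

**Lower bounds.** Ritov & Bickel (1990) show that a finite information bound need not be attainable, because the root-$n$ rate itself can fail. Random bumps are used by Birgé & Massart (1995) and Robins et al. (2009) to bound rates, and priors with matched moments by Lepski et al. (1999). The second derivative of a density appears as a score for neglected heterogeneity in Chesher (1984).

The proof of Proposition 2 combines these ideas, but varies the moments continuously and computes the resulting Fisher information. This gives a sharp constant. To our knowledge, an exact root-$n$ minimax constant with infinitely many jumps in the smoothness has not been obtained before.

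**Corrected weights.** The function $A$ comes from the corrected-score method for measurement error (Nakamura 1990). McCaffrey et al. (2013) develop weighting with error-prone covariates. The equation for $\hat\theta$ in Section 4.2 also resembles the instrumental equations of Wang et al. (2014) for nonignorable nonresponse. Proposition 4 applies these devices to model (1).

## 6 Conclusion

Under (A1)–(A4), and away from the boundary values of $s$, we have determined the local asymptotic minimax risk for the ATT when the propensity score is augmented with the true outcome regressions. Including the treated regression leaves the threshold at $d/4$. Including only the control regression lowers the threshold for the non-binary families, at a variance cost given exactly by (4).

Several questions remain. We have not found the constants at the boundary values, or the minimax rates in the cases where $R(P)=\infty$. The gains below $d/4$ rely on a known outcome family. The estimator in Section 4.1 depends on $s$ and is designed to establish attainability, and we have not studied its finite-sample behavior.

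---

# Supplementary Material

## I Technical details

### I.1 Preparation

Write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable. Constants $C$ may change from line to line and may depend on $\nu$, but not on $n$. We use three standard inequalities.

**(F1)** For independent centered $Z_i$ and $\nu\ge2$, $\|\sum_iZ_i\|_\nu\le C(\sum_i\|Z_i\|_\nu^2)^{1/2}$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.

**(F2)** If $Z(\theta)$ is continuously differentiable on $\Theta$ and $\nu>\dim\theta$, Morrey's inequality gives

$$
\big\|\sup_\theta|Z(\theta)|\big\|_\nu\le C\sup_\theta\{\|Z(\theta)\|_\nu+\|\partial_\theta Z(\theta)\|_\nu\}.
$$

**(F3)** Suppose that the data have a positive density, continuously differentiable in a scalar $h$, with mean-zero score and Fisher information $\mathcal I(h)$. Give $h$ a prior density that is continuously differentiable on a compact interval, vanishes at its ends, and has Fisher information $\mathcal I_0$. Then every estimator of a continuously differentiable $\psi(h)$ has Bayes squared error at least $\{E\psi'(h)\}^2/\{E\mathcal I(h)+\mathcal I_0\}$ (Gill & Levit 1995).

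### I.2 Proof of Proposition 1

For fixed $(t,x)$, every score in (3) is a polynomial in $y$ of degree at most $J$. Projecting $\varphi$ onto these polynomials, conditionally on $(T,X)$, preserves (3) and does not increase its norm. We may therefore assume that $\varphi$ is a polynomial in $y$ of degree at most $\min(J,N)$.

Fix $x$, and let $F_t(\mu_t)$ be the mean of $q\varphi(Y,t,x)$ under $Q_{\mu_t}$. By (2), $F_t$ is a polynomial of degree at most $\min(J,N)$, and it determines $\varphi(\cdot,t,x)$. The first condition in (3) says that

$$
\pi(x,\mu,\theta)\{F_1(\mu_1)-\mu_1+\mu_0+\tau\}+\{1-\pi(x,\mu,\theta)\}F_0(\mu_0)=O(|\mu-m|^{J+1}).
$$

Multiplying by the smooth positive function $e^{\delta_1\mu_1}/\pi(x,\mu,\theta)$ gives the equivalent condition

$$
e^{\delta_1\mu_1}\{F_1(\mu_1)-\mu_1+\mu_0+\tau\}+e^{-\gamma^{\mathrm T}f-\delta_0\mu_0}F_0(\mu_0)=O(|\mu-m|^{J+1}).\tag{S1}
$$

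The mixed second derivative of the left side is $\delta_1e^{\delta_1\mu_1}$. Thus no gradient exists if $J\ge2$ and $\delta_1\ne0$.

Suppose now that $J=1$ or $\delta_1=0$. Mixed derivatives then impose no condition, so (S1) need only be checked on the lines $\mu_1=m_1$ and $\mu_0=m_0$. Put $r=F_1(m_1)-\Delta+\tau$. Condition (S1) becomes

$$
\begin{aligned}
F_0(m_0+z)&=-w\,e^{\delta_0z}(r+z)+O(|z|^{J+1}),\\
F_1(m_1+z)&=\Delta-\tau+z+re^{-\delta_1z}+O(|z|^{J+1}).
\end{aligned}\tag{S2}
$$

In particular, for $1\le j\le J$, the coefficient of $z^j$ in $F_0(m_0+z)$ is $-w\delta_0^{j-1}(j+\delta_0r)/j!$. Next,

$$
E(q\varphi S_\theta\mid X)=\pi(1-\pi)\{F_1(m_1)-F_0(m_0)\}v=\pi(1-\pi)(\Delta-\tau)v+\pi rv.
$$

The first term on the right is $q\,\partial_\theta u$. Hence the second condition in (3) is $E(\pi rv)=0$.

If $J>N$ and $\delta_0\ne0$, the coefficient of $z^{N+1}$ must vanish. This forces $r=-(N+1)/\delta_0$, which contradicts $E(\pi r)=0$. Part (iii) follows.

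If $J$ is feasible, (2) and (S2) give $q\varphi=g^E-T\tau+rg^B$. Orthogonality of the $H_j$ then gives (4). Up to a positive factor and an additive constant, the objective is $E(\Sigma_{BB}r^2+2\Sigma_{EB}r)$, where $\Sigma_{BB}\ge w$ is bounded away from 0. Minimizing it under the linear constraint gives (5). This proves (i).

For (ii), evaluate the objective of order $J-1$ at $r_J$. This gives

$$
V_J-V_{J-1}\ge q^{-2}\delta_0^{2J-2}E\{\pi w\kappa_J(J+\delta_0r_J)^2\}.
$$

Since $E\{\pi(J+\delta_0r_J)\}=Jq$ and $\pi/w=1-\pi$, the claim follows from Cauchy–Schwarz. $\Box$

### I.3 Proof of Proposition 2

Fix polynomials $a_\alpha(x)$ for $0\le|\alpha|\le J$, with $E(a_0)=0$, and a vector $\zeta$ of the same dimension as $\theta$. Put

$$
S=\sum_\alpha a_\alpha S_\alpha+\zeta^{\mathrm T}S_\theta,\qquad
\dot\tau=E\Big(\sum_\alpha a_\alpha\partial_\mu^\alpha u+\zeta^{\mathrm T}\partial_\theta u\Big).
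$$

We show that, for every $\Gamma>0$,

$$
\underline R(P)\ge\dot\tau^2\big/\{E(S^2)+10/\Gamma^2\}.\tag{S3}
$$

This suffices. Suppose that $\underline R(P)<\infty$. Then (S3) gives $\dot\tau^2\le\underline R(P)E(S^2)$. The same inequality holds without the condition $E(a_0)=0$, because centering $a_0$ leaves $\dot\tau$ unchanged and does not increase $E(S^2)$. So $S\mapsto\dot\tau$ is a well-defined bounded linear functional. Its Riesz representer has second moment at most $\underline R(P)$, and satisfies (3) because polynomials are dense in $L^2(p_X)$. Hence $V_J\le\underline R(P)$.

Let $|h|\le\Gamma n^{-1/2}$, and give $h$ the squared-cosine prior on this interval, for which $\mathcal I_0\le10n/\Gamma^2$. Write $a_{(1)}=(a_{(1,0)},a_{(0,1)})$.

If $J=1$, use the path $\{p_X(1+ha_0),\ m+ha_{(1)},\ \theta+h\zeta\}$. Its information is $n\{E(S^2)+o(1)\}$, and the derivative of the target along it is $\dot\tau+o(1)$. So (F3) gives (S3). From now on, let $2\le J<d/(2s)$.

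*First, we construct a mixture.* Let $\varepsilon=n^{-\beta'}$, where $s/d<\beta'<1/(2J)$. Partition $[0,1]^d$ into $K\asymp n\log n$ congruent cubes with centers $x_k$.

Take a smooth function from the unit cube to $[0,1]$ that vanishes near the boundary and equals 1 outside a boundary layer of width $1/\log n$. It can be chosen so that its derivatives of order $i$ are $O(\log^in)$. Let $\chi$ consist of a rescaled copy of this function on each cube.

The monomials $z^\alpha$ with $|\alpha|\le J$ are linearly independent on $\Xi=\{0,\ldots,J\}^2$. Hence there are functions $\omega_\alpha$ on $\Xi$ with

$$
\sum_{z\in\Xi}\omega_\alpha(z)z^{\alpha'}=\alpha!\,1\{\alpha=\alpha'\}\qquad(|\alpha|,|\alpha'|\le J).
$$

Given $h$, draw $\xi_1,\ldots,\xi_K$ independently from $\Xi$, with

$$
\Pr\nolimits_h(\xi_k=z)=|\Xi|^{-1}+h\sum_{2\le|\alpha|\le J}a_\alpha(x_k)\,\varepsilon^{-|\alpha|}\omega_\alpha(z).
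$$

These numbers sum to 1. They are positive for large $n$, because $n^{-1/2}\varepsilon^{-J}\to0$.

Let $P_{h,\xi}$ satisfy (1) and (A1), with covariate density $p_X(1+ha_0)$, coefficient $\theta+h\zeta$, and regression pair

$$
m(x)+ha_{(1)}(x)+\varepsilon\xi_k\chi(x)\qquad(x\text{ in cube }k).
$$

The last term has Hölder norm $O(\varepsilon K^{s/d}\log^{\lceil s\rceil}n)=o(1)$. Since $P$ is interior, for each $\eta>0$ all these laws lie in $\mathcal P(P,\eta)$ for large $n$. We draw the sample from $P_{h,\xi}$ and integrate out $\xi$.

Let $G(z,h)$ be smooth. Let $\|G\|$ bound its derivatives of order at most $J+1$ on $|z|\le2J\varepsilon$, $|h|\le\varepsilon$. A Taylor expansion of order $J$ in $z$, together with the definition of $\omega_\alpha$, gives

$$
\frac d{dh}E_h\,G(\varepsilon\xi_k,h)=\partial_hG(0,0)+\sum_{2\le|\alpha|\le J}a_\alpha(x_k)\,\partial_z^\alpha G(0,0)+O(\varepsilon\|G\|),\tag{S4}
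$$

uniformly in $k$ and in $|h|\le\Gamma n^{-1/2}$.

*Second, we bound the information.* The law of the covariates does not involve $\xi$, and contributes $n\{E(a_0^2)+o(1)\}$. Given the covariates, different cubes are independent, so their informations add. If cube $k$ contains $n_k$ observations, its conditional likelihood is $E_hG(\varepsilon\xi_k,h)$, where

$$
G(z,h)=\prod_{i\text{ in cube }k}p\{t_i,y_i\mid X_i,\ m(X_i)+ha_{(1)}(X_i)+z\chi(X_i),\ \theta+h\zeta\}.
$$

On the range considered, each factor differs from its value at $(0,0)$ by a multiple $\exp\{O(\varepsilon)(1+|y_i|)\}$. Each derivative of a factor is that factor times a polynomial in $y_i$ with bounded coefficients. Therefore

$$
\frac{\|G\|}{G(0,0)}\le C^{n_k}\prod_i(1+|y_i|)^{J+1}e^{C\varepsilon|y_i|},\qquad
\Big|\log\frac{E_hG(\varepsilon\xi_k,h)}{G(0,0)}\Big|\le C\varepsilon\sum_i(1+|y_i|).\tag{S5}
$$

All exponential moments of $|Y|$ are bounded uniformly in $(T,X)$. Thus (S4) and (S5) justify differentiation under the integral sign, and show that the information in cube $k$ is at most $C^{n_k}$. Since $\Pr(n_k=j)\le(Cn/K)^j$, the cubes with $n_k\ge2$ contribute in expectation at most

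$$
K\sum_{j\ge2}(Cn/K)^j=O(n^2/K)=o(n).
$$

For a cube with a single observation at $x$, (S4) and (S5) show that the information is $E(\tilde S^2\mid X=x)+o(1)$, uniformly in $x$ and $h$. Here

$$
\tilde S=\zeta^{\mathrm T}S_\theta+\sum_{|\alpha|=1}a_\alpha(x)S_\alpha+\sum_{2\le|\alpha|\le J}a_\alpha(x_k)\chi(x)^{|\alpha|}S_\alpha .
$$

The functions $a_\alpha(x_k)\chi(x)^{|\alpha|}$ are bounded and converge to $a_\alpha(x)$ in measure. Hence $\tilde S\to S-a_0$ in $L^2(P)$. We bound the sum over single observations by the corresponding sum over all $n$ observations. Because $E(S-a_0\mid X)=0$, the total information satisfies

$$
\mathcal I(h)\le n\{E(S^2)+o(1)\}\quad\text{uniformly in }h.\tag{S6}
$$

*Third, we examine the target.* We have $\tau(P_{h,\xi})=\tau+U/W$. Here $U$ and $W$ are the integrals of $u$ and $\pi/q$, evaluated at the perturbed parameters, against $p_X(1+ha_0)$.

Given $h$, each of $U$ and $W$ is a sum of $K$ independent terms of size $O(1/K)$, and $W$ is bounded away from 0. Put $\psi(h)=\tau+E_h(U)/E_h(W)$. Then

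$$
E_h\{\tau(P_{h,\xi})-\psi(h)\}^2=O(1/K)=o(1/n).\tag{S7}
$$

Uniformly in $h$, $E_h(U)\to0$ and $E_h(W)\to1$. Applying (S4) to the two integrands shows that $dE_h(U)/dh\to\dot\tau$ and that $dE_h(W)/dh$ is bounded. Therefore $\psi'(h)\to\dot\tau$ uniformly.

*Finally,* (F3) and (S6) show that $n$ times the Bayes risk for $\psi(h)$ is at least the right side of (S3), up to $o(1)$. By (S7) and the triangle inequality in $L^2$, the same holds for $\tau(P_{h,\xi})$. This Bayes risk is at most the maximum risk over $\mathcal P(P,\eta)$, which proves (S3). $\Box$

### I.4 Proof of Proposition 3

All bounds in this subsection are uniform over $\mathcal P$. The true coefficient is $\theta^*$, and $\theta$ is a free argument. Put $b_n=K^{-s/d}$ and $\rho_n=n^{-\beta}$. By (6),

$$
b_n=O(\rho_n),\qquad b_n^{J+1}+\rho_n^{L+1}+\rho_n^2K^{-1/2}=o(n^{-1/2}).\tag{S8}
$$

The expected number of auxiliary observations in each cube and treatment group is at least of order $n^{3\beta}/\log n$. By a Chernoff bound, all batches are filled except with probability smaller than any power of $n^{-1}$.

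For the analysis, fill any incomplete batches from an independent infinite continuation of the auxiliary subsample. This has a negligible effect on the moments of the bounded estimators. The batches are now mutually independent samples from the conditional laws given cube and treatment group. In particular, the fits are independent across cubes, and are independent and identically distributed across $\ell$.

**Lemma 1.** *Let $\bar m(x)=E\hat m^{(\ell)}(x)$. For every $\nu\ge2$,*

$$
\sup_x|\bar m(x)-m(x)|\le Cb_n,\qquad\sup_x\|\hat m^{(\ell)}(x)-m(x)\|_\nu\le C\rho_n.
$$

*Proof.* The rescaled covariate density within a cube and treatment group is bounded above and below. The population Gram matrices are therefore uniformly positive definite. Take the threshold in Step 1 to be half of a uniform lower bound on their eigenvalues. By Hoeffding's inequality, the eigenvalue check then fails with probability at most $Ce^{-M/C}$.

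When the check succeeds, the fit at $x$ is a linear combination of $M$ outcomes with weights $O(1/M)$, and it reproduces polynomials of degree $\lceil s\rceil-1$. Its conditional bias is $O(b_n)$ by (A3). Its noise has $L^\nu$ norm $O(M^{-1/2})$ by (F1). Truncation therefore acts with probability $O(\rho_n^\nu)$ for every $\nu$, and changes the mean by less than any power of $n^{-1}$. $\Box$

For $g=g^E$ or $g^B$, write $g_\theta=g\{O;m(X),\theta\}$.

**Lemma 2.** *Let $a(x)$ be a fixed function bounded by a constant, and let $g=g^E$ or $g^B$. Then*

$$
\big|\tilde E\{a\,\mathcal Dg(\theta)\}-\tilde E(ag_\theta)\big|\le\Lambda_n|\theta-\theta^*|+Z_n\qquad(\theta\in\Theta),
$$

*where $\|\Lambda_n\|_\nu=O(\rho_n)$ and $\|Z_n\|_\nu=o(n^{-1/2})$ for every $\nu$, uniformly in such $a$.*

*Proof.* Let $G(x,\mu,\theta)=E\{g(O;\mu,\theta)\mid X=x\}$ and $e_t=m_t(x)-\mu_t$. We have $w(x,\mu,\theta)=\exp(\theta^{\mathrm T}v-\delta_0e_0-\delta_1e_1)$. Using (2), and the fact that $\delta_1=0$ or $J=1$, we obtain

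$$
G^E=\pi\Delta+D_\theta e_0+\mathcal R^E,\qquad G^B=D_\theta-\delta_1D_\theta e_1+\mathcal R^B.\tag{S9}
$$

Each remainder $\mathcal R$ is smooth in $(\mu,\theta)$, with derivatives bounded uniformly in $x$. For every $\theta$, its $\mu$-derivatives of orders $0,\ldots,J$ vanish at $\mu=m(x)$. The same is therefore true of $\partial_\theta\mathcal R$.

Put $\bar e(x)=\max_\ell|\hat m^{(\ell)}(x)-m(x)|$. We split the difference in the lemma into three parts.

The first part is the average of $a(\mathcal Dg-g_\theta)$, centered conditionally on the fits. The summand and its $\theta$-derivative are bounded by $C(1+|Y|^J)\bar e(X)$. By Lemma 1, (F1) and (F2), the supremum of this part over $\theta$ has $L^\nu$ norm $O(\rho_nn^{-1/2})$.

The second part comes from the terms of (S9) that are linear in $e$. For an affine function of $\mu$, the operator $\mathcal D$ is evaluation at $\hat m^{(1)}$. Also $|D_\theta|\le C|\theta-\theta^*|$. So this part is at most $\Lambda_n|\theta-\theta^*|$, with $\Lambda_n=C\int|\hat m^{(1)}-m|\,p_X$.

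The third part is $\int a\,\mathcal D\mathcal R\,p_X$. Given $\hat m^{(0)}$, the expectation of $\mathcal D\mathcal R(x)$ is the Taylor polynomial of $\mathcal R$ of order $L$ about $\hat m^{(0)}(x)$, evaluated at $\bar m(x)$. This follows from multilinearity and independence. Hence

$$
E\,\mathcal D\mathcal R(x)=\mathcal R\{x,\bar m(x),\theta\}+O(\rho_n^{L+1})=O(b_n^{J+1}+\rho_n^{L+1}).
$$

Moreover $|\mathcal D\mathcal R(x)|\le C\bar e(x)^2$, because $\mathcal R$ and its first $\mu$-derivatives vanish at $m(x)$. The integrals over the $K$ cubes are thus independent, each with $L^\nu$ norm $O(\rho_n^2/K)$. By (F1), their centered sum has norm $O(\rho_n^2K^{-1/2})$. The same bounds hold for $\partial_\theta\mathcal R$. Now (F2) and (S8) complete the proof. $\Box$

*First, we bound the error of $\hat\theta$.* With $z=\theta-\theta^*$, we have $D_\theta=\pi(1-e^{z^{\mathrm T}v})$. Boundedness and (A4) give

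$$
-z^{\mathrm T}E(vD_\theta)=E\{\pi\,z^{\mathrm T}v\,(e^{z^{\mathrm T}v}-1)\}\ge|z|^2/C.\tag{S10}
$$

By (A3), a sufficiently fine fixed partition makes $\sup_x|v(x)-Bc(x)|$ as small as we wish, for a matrix $B$ whose norm is bounded on $\mathcal P$. Since $|D_\theta|\le C|z|$, it follows from (S10) that $|E(cD_\theta)|\ge c_1|z|$ for some $c_1>0$.

By (F1) and (F2), $\sup_\theta|\tilde E(cg_\theta^B)-E(cD_\theta)|$ has $L^\nu$ norm $O(n^{-1/2})$. Lemma 2 and the minimizing property of $\hat\theta$ now give

$$
c_1|\hat\theta-\theta^*|\le C\Lambda_n|\hat\theta-\theta^*|+Z_n',\qquad\|Z_n'\|_\nu=O(n^{-1/2}).
$$

The event $C\Lambda_n>c_1/2$ has probability smaller than any power of $n^{-1}$, and $\Theta$ is bounded. Thus $\|\hat\theta-\theta^*\|_\nu=O(n^{-1/2})$ for every $\nu$.

*Second, we expand $\hat\tau_J$.* Suppose that $r$ and $\hat r$ are uniformly bounded, that $E(\pi rv)=0$, and that $E\int(\hat r-r)^2p_X\to0$. Suppose also that $\hat r$ is independent of the main sample and the fits. Applying Lemma 2 conditionally on $\hat r$ shows that the numerator of $\hat\tau_J$ is $\tilde E(g^E_{\hat\theta}+\hat rg^B_{\hat\theta})$, up to $o(n^{-1/2})$ in $L^4$.

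Expand this average about $\theta^*$. By (S9), $E(g_\theta^E\mid X)=\pi\Delta$ and $E(g^B_\theta\mid X)=D_\theta$. Given $\hat r$, the first derivative at $\theta^*$ therefore has mean

$$
-\int\pi\hat rv\,p_X=-\int\pi(\hat r-r)v\,p_X .
$$

With (F1), this shows that the first derivative tends to 0 in every $L^\nu$. The second derivative is bounded by $C\tilde E(1+|Y|^J)$. So $\hat\theta$ can be replaced by $\theta^*$ at a cost of $o(n^{-1/2})$ in $L^4$.

Since $E(g^B_{\theta^*}\mid X)=0$, (F1) lets us replace $\hat r$ by $r$ at the same cost. Now $\tilde E(T)$ concentrates exponentially about $q$, the estimator is truncated, and the main sample has size $n\{1-o(1)\}$. It follows that

$$
n^{1/2}(\hat\tau_J-\tau)-n^{-1/2}\sum_{i=1}^nq^{-1}(g^E_{\theta^*}-T\tau+rg^B_{\theta^*})(O_i)\to0\quad\text{in }L^2.\tag{S11}
$$

*Finally, we check $\hat r$.* The preceding argument applies with $\hat r=r=0$, so the pilot estimates of $\theta$ and $\tau$ are consistent in $L^2$. The pilot fit of $m$ is consistent by Lemma 1.

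The integrands in (5) are bounded Lipschitz functions of $(m(x),\theta,\tau)$, and $\Sigma_{BB}$ is bounded away from 0. By (A4), the matrix in (5) is uniformly nonsingular. The plug-in estimate of $\lambda$ is therefore uniformly consistent, and truncation gives $E\int(\hat r-r_J)^2p_X\to0$. Apply (S11) with $r=r_J$. $\Box$

### I.5 Proof of Corollary 1

The stated $J$ satisfies $s>d/(2J+2)$, and either $J=1$ or $J<d/(2s)$.

Suppose that $J$ is feasible. Proposition 2 gives $\underline R(P)\ge V_J$. By (4) and (5), $V_J$ is continuous in $(p_X,m,\theta)$ for the supremum norm. Proposition 3 then gives $\overline R(P)\le V_J$.

Suppose that $J$ is not feasible. Every neighborhood of $P$ contains a neighborhood of an interior law $P'$ that has $\delta_1\ne0$ in the full model, or $\delta_0\ne0$ in the prognostic model. Propositions 1(iii) and 2 give $\underline R(P')=\infty$. Hence $R(P)=\infty$.

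In the prognostic model, $J\le N$ is equivalent to $s>d/(2N+2)$. In the full model, $J=1$ is equivalent to $s>d/4$. This proves (i) and (ii). Part (iii) follows from Proposition 1(ii). $\Box$

### I.6 Proof of Proposition 4

Regard the summands that define $\hat\theta$ and the numerator of $\hat\tau_{\rm DR}$ as functions of $(\theta,\vartheta)$. Given $(T=0,X)$, the means of $A$ and $\dot A$ are $e^{\delta_0m_0}$ and $m_0e^{\delta_0m_0}$. The two summands therefore have means

$$
E\big[D_\theta\{f^{\mathrm T},m_0(X;\vartheta)\}^{\mathrm T}\big]\quad\text{and}\quad q\tau+E\big[D_\theta\{m_0(X)-m_0(X;\vartheta)\}\big].\tag{S12}
$$

For $\theta\in\Theta$ and $\vartheta$ near $\vartheta^*$, the summands are Lipschitz in the parameters, with square-integrable envelopes and Lipschitz constants. They thus form Donsker classes (van der Vaart 1998, Example 19.7). In particular, the sample averages differ from (S12) by $O_p(n^{-1/2})$ uniformly.

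In case (i), $\sup_x|\hat m_0-m_0|=O_p(n^{-1/2})$ and $D_\theta$ is bounded. The claim follows from (S12).

In case (ii), $D_{\theta^*}=0$. Condition (7) and the minimizing property give $\hat\theta-\theta^*=O_p(n^{-1/2})$. Then $\sup_x|D_{\hat\theta}|=O_p(n^{-1/2})$, and the claim again follows from (S12).

In case (iii), condition (7) follows from the calculation in (S10). Both preceding bounds hold, so the product term in (S12) is $O_p(n^{-1})$. By asymptotic equicontinuity, the centered average may be evaluated at $(\theta^*,\vartheta^*)$, where $A=1$ and $\dot A=Y$. The influence function is therefore

$$
\{T(Y-m_0-\tau)-(1-T)w(Y-m_0)\}/q,
$$

whose variance is $V_{\rm NP}$. $\Box$
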